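# Robust φ-Divergence Reinforcement Learning from Realizability and Simulator Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for model-free robust reinforcement learning (RL) with general function approximation typically assume Bellman completeness, a second function class for dual variables, and data that cover the worst-case models. We remove all three assumptions when the nominal simulator can be reset to visited states and has bounded pushforward coverability, as low-rank and block models do. This work makes *three* contributions.

First, we give *Robust Interval Value Search* (RIVS), a planner that needs only approximate realizability of the optimal robust value. It handles all superlinear φ-divergences, as penalties or as balls. Its cost is polynomial in the horizon and in a one-step sensitivity of the divergence. For the chi-square, KL, CVaR and fail-state total variation penalties it has the optimal rate $\varepsilon^{-2}$.

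Second, for smooth penalties and for non-robust RL, RIVS only optimizes linear objectives over one layer of the function class at a time. In the non-robust case this removes the action-gap assumption of Mhammedi, Foster and Rakhlin (2024) and answers the function approximation part of their open problem.

Third, we learn policies that run without the simulator, and prove exponential lower bounds explaining our assumptions. In particular, robust planning can be easy while learning such a policy is exponentially hard.

**Keywords:** robust reinforcement learning, general function approximation, local simulator access

## 1 Introduction

A robust RL agent trains on a nominal model and is judged on the worst nearby model (Iyengar, 2005; Nilim and El Ghaoui, 2005). Panaganti, Wierman and Mazumdar (2024) studied this problem for φ-divergence penalties and large state spaces. Their offline algorithm RPQ needs data covering every policy under every plausible perturbation. Their hybrid algorithm HyTQ needs much less coverage, but is limited to total variation (TV) with a fail state. Both assume Bellman completeness and a dual function class. They leave general φ open, observing that their analysis would need either samples from the worst-case model or a factor exponential in the horizon.

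With nominal trajectories alone, that factor is unavoidable (Lu et al., 2024; He et al., 2025; Theorem 4(c) below). The nominal model, however, is usually a simulator, and a simulator can restore a state it has visited. We therefore ask: *with resets, can robust RL be solved for general φ at polynomial cost, assuming structure only of the nominal model and representing only the optimal robust value?*

Even without robustness, this was not known to be possible with optimization over one layer at a time. The RVFS algorithm of Mhammedi, Foster and Rakhlin (2024) works under pushforward coverability, but needs either an action gap or realizability of the value of every policy. They ask whether weaker function approximation, or general coverability, is enough.

Our *first contribution* answers the question above positively (Theorem 1). RIVS finds the optimal robust action values at a given state to accuracy $\varepsilon$ from

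$$\widetilde O\big(ACW^3H^5\log^2|\mathcal F|\,/\,\varepsilon^2\big)$$

nominal transitions. Here $A$ is the number of actions, $H$ the horizon, $C$ the nominal pushforward coverability, and $W$ the sensitivity of a *single* robust backup. For example, $W=1+H/(2\lambda)$ for the chi-square penalty of weight $\lambda$, and $W=1/\alpha$ for CVaR at level $\alpha$.

Our *second contribution* is computational (Theorem 2). For smooth penalties, RIVS needs only linear objectives under interval constraints. For linear value functions these are linear programs.

Our *third contribution* concerns policies that act without the simulator (Theorems 3 and 4). In non-robust RL, and for TV with a fail state, it suffices to add a policy class containing an optimal policy. For other divergences this provably fails, and it suffices to also represent the robust values of the policies in that class.

| Algorithm | Access | Divergence | Value class | Dynamics or data | Optimization |
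|---|---|---|---|---|---|
| RPQ | offline | general | complete, plus dual class | covers perturbed models | per layer |
| HyTQ | hybrid | TV, fail state | complete, plus dual class | bilinear, single-policy coverage | per layer |
| RFL-φ | online | general | complete, plus dual class | robust Bellman–eluder dimension | all layers jointly |
| SimGolf | resets | none | $Q^*$ | coverability | all layers jointly |
| RVFS | resets | none | $V^*$ with a gap, or all $V^\pi$ | pushforward coverability | per layer |
| **RIVS** | resets | general or none | $V^*$ | nominal pushforward coverability | per layer |

*Table 1. RFL-φ is from Ghosh et al. (2025) and SimGolf from Mhammedi et al. (2024). The last row describes the planner. Section 3 states what a simulator-free policy additionally needs.*

**Related Work.** The closest algorithm is RVFS, from which we take the access model, the coverability condition, and the idea of recursing only where surviving functions disagree. Optimistic and pessimistic linear programs were used for such tests by Dann et al. (2018), under deterministic hidden dynamics. Our new step is to store certified intervals at individual states and to count only disagreement *in excess of* their width. Errors then add over the horizon instead of multiplying. Appendix A gives further credits.

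**Notation.** We write $x_+=\max\{x,0\}$. For $u,v\in\mathbb R^N$, let $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$. The symbol $O(\cdot)$ hides universal constants, and $\widetilde O(\cdot)$ also hides logarithms of the displayed parameters and of $1/\delta$.

## 2 Robust φ-Divergence Planning with Resets

**Robust Markov Decision Process:** There are layers $h=1,\dots,H$ with countable state spaces, $A$ actions, a start state $s_1$, known rewards $r_h(s,a)\in[0,1]$, and an unknown nominal kernel $P^o_h$. Let $\varphi\ge0$ be convex with $\varphi(1)=0$. For a random variable $X\in[0,H]$, the *penalty* and *ball* criteria are

$$\mathcal R(X)=\inf_q\ \mathbb E[qX]+\lambda\,\mathbb E\varphi(q),\qquad \mathcal R(X)=\inf_q\{\mathbb E[qX]:\mathbb E\varphi(q)\le\rho\},$$

where $q\ge0$ and $\mathbb Eq=1$. By Jensen's inequality both depend only on the law of $X$. We also allow $\mathcal R(X)=\mathbb EX$, and the fail-state TV criterion of HyTQ, whose dual form simplifies to $\mathcal R(X)=\mathbb E\min\{X,\lambda\}$. In every case $0\le\mathcal R(X)\le\mathbb EX$, and for $w\ge0$,

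$$Y\le X+w\ \text{ a.s.}\quad\Longrightarrow\quad\mathcal R(Y)\le\mathcal R(X)+w.\tag{1}$$

Robust values are given by the usual $(s,a)$-rectangular recursion. With $V^\pi_{H+1}=0$ and $s'\sim P^o_h(\cdot|s,a)$,

$$Q^\pi_h(s,a)=r_h(s,a)+\mathcal R\big(V^\pi_{h+1}(s')\big),\qquad V^\pi_h(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_h(s,a).$$

The optimal values $Q^*,V^*$ use a maximum over $a$.

**Resets:** The learner may draw $s'\sim P^o_h(\cdot|s,a)$ for any action $a$, provided $s$ is its input state or a state it has already drawn.

### 2.1 Problem Conceptualization

Without completeness, regression on approximate labels is misspecified. Its error is then multiplied by a distribution-shift factor at each layer, which gives an exponential bound.

Suppose instead that each stored state carries an interval of length $w$ containing $V^*$. Two functions consistent with these intervals differ by at most $w$ at every stored state. Given a new next-state distribution, there are two cases.

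- The consistent functions rarely differ by more than $w$. By (1) and continuity of $\mathcal R$, their robust backups differ by little more than $w$. The coefficient of $w$ is exactly one.
- Some pair differs by more than $w$ on a set of noticeable probability. This set contains no stored state, so we sample from it and label the sample recursively. Coverability limits how often this happens.

The meaning of "rarely" depends on the divergence. Fix a resolution $\xi\in(0,1]$.

**Assumption 1 (One-step sensitivity).** The number $W\ge1$ satisfies $\mathcal R(Y)\le\mathcal R(X)+\xi+W\,\mathbb E(Y-X)_+$ for all jointly distributed $X,Y\in[0,H]$.

Comparing $Y$ with $\min\{Y,X+w\}$ and then using (1) gives

$$\mathcal R(Y)\le\mathcal R(X)+w+\xi+W\,\mathbb E(Y-X-w)_+.\tag{2}$$

For $v\in[0,H]^N$, let $\widehat{\mathcal R}(v)$ be the criterion applied to the empirical law of $v$. We call $\mathcal R$ *$\kappa$-smooth* if for each $v$ one can compute weights $q(v)\in[0,W]^N$ of mean one such that

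$$-\kappa\|v'-v\|^2\le\widehat{\mathcal R}(v')-\widehat{\mathcal R}(v)-\langle q(v),v'-v\rangle\le0\qquad\text{for all }v'\in[0,H]^N.\tag{3}$$

**Proposition 1.** *The following constants are valid.*

| Criterion | $W$ | $\kappa$ |
|---|---|---|
| Expectation | $1$ | $0$ |
| Chi-square penalty | $1+H/(2\lambda)$ | $1/(4\lambda)$ |
| KL penalty | $e^{H/\lambda}$ | $e^{H/\lambda}/(2\lambda)$ |
| CVaR ($q\le1/\alpha$) | $1/\alpha$ | – |
| Fail-state TV penalty | $1$ | – |
| Chi-square ball | $2+H\rho/\xi$ | – |
| Any ball, or any penalty with $\rho:=H/\lambda$ | any $W>1$ with $\varphi(W)/W\ge H\rho/\xi$ | – |

The last row covers every superlinear φ. The proof is in Appendix C.

### 2.2 Robust Interval Value Search

A large disagreement can be settled by a crude, cheap label. We therefore use the tolerances $\mathcal T=\{2^j\xi:j\ge0,\ 2^j\xi\le H\}$. Let $J=|\mathcal T|$, let $\iota$ be the logarithmic factor specified in Section 2.3, and put

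$$N(\tau)=\left\lceil\frac{512\,JW^2H^2\iota}{\tau^2}\right\rceil,\qquad p(\tau,\tau')=\frac{\tau}{40\,JW\tau'}.$$

The learner has classes $\mathcal F_h$ of real functions on states, compact in the supremum norm. A *table* $\mathcal D$ consists of initially empty lists $\mathcal D_h$ of labeled states $(x,[l,u])$, widths $w_h$, and a routine $\mathrm{Label}$ that produces the intervals.

**Algorithm 1: $\mathrm{Backup}(\mathcal D;s,a,h,\tau)$**

1. If $h=H$, return the one-point interval $\{r_H(s,a)\}$.
2. Draw a batch $y_1,\dots,y_{N(\tau)}$ from $P^o_h(\cdot|s,a)$. Inside $\widehat{\mathcal R}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, identify a function with its values on this batch.
3. Let $\mathcal V$ be the set of $f\in\mathcal F_{h+1}$ with $0\le f(y_i)\le H$ for all $i$, and $l-\xi\le f(x)\le u+\xi$ for all $(x,[l,u])\in\mathcal D_{h+1}$.
4. *Probe* $\mathcal V$, as described below, to get a short list $\mathcal L\subseteq\mathcal V$ and an interval $[m^-,m^+]$.
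5. Look for $f,g\in\mathcal L$ and $\tau'\in\mathcal T$ such that $f-g>w_{h+1}+5\tau'$ on at least a fraction $p(\tau,\tau')$ of the batch.
6. If there are none, return $r_h(s,a)+[m^--3\xi-\tau/32,\ m^++3\xi+\tau/32]$.
7. Otherwise draw fresh states $x\sim P^o_h(\cdot|s,a)$ until $f(x)-g(x)>w_{h+1}+4\tau'$. Append $(x,\mathrm{Label}(x,h+1,\tau'))$ to $\mathcal D_{h+1}$ and go to Step 3.

**Algorithm 2: $\mathrm{RIVS}(s,h,\tau)$.** All calls share one table $\mathcal D$, with $w_h=12\xi(H+1-h)$ and $\mathrm{Label}=\mathrm{RIVS}$.

1. For each action $a$, compute $[l_a,u_a]=\mathrm{Backup}(\mathcal D;s,a,h,\tau)$.
2. Return $[\max_al_a,\max_au_a]$.

There are two ways to probe.

**General probe.** Let $f^+$ maximize and $f^-$ minimize $\widehat{\mathcal R}(f)$ over $\mathcal V$. Set $\mathcal L=\{f^+,f^-\}$ and $m^\pm=\widehat{\mathcal R}(f^\pm)$.

**Linear probe.** Take any $f_0\in\mathcal V$ and let $q=q(f_0)$. Let $f^+$ maximize and $f^-$ minimize $\langle q,f\rangle$ over $\mathcal V$. For $k=1,\dots,\lceil11\iota\rceil$, draw a fresh vector $\sigma_k$ of uniform signs and let $f_k$ maximize $\langle\sigma_k,f\rangle$ over $\mathcal V$. Let $\mathcal L$ contain all these functions, and set

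$$m^+=\widehat{\mathcal R}(f_0)+\langle q,f^+-f_0\rangle,\qquad m^-=\widehat{\mathcal R}(f_0)+\langle q,f^--f_0\rangle-\xi-\tau/16.$$

The random objectives check that $\mathcal V$ is small enough for this linearization to be accurate.

### 2.3 Performance Guarantee

Call a function $V$ at layer $h$ *representable* if $\|V-f\|_\infty\le\xi$ for some $f\in\mathcal F_h$, where both $V$ and $f$ take values in $[0,H]$.

**Assumption 2 (Approximate realizability).** Each $V^*_h$ is representable.

**Assumption 3 (Nominal pushforward coverability).** There are distributions $\mu_{h+1}$, unknown to the learner, with $P^o_h(s'|s,a)\le C\mu_{h+1}(s')$ for all $h,s,a,s'$.

In a block model, $C$ is at most the number of latent states. In a rank-$d$ model, $C=O(d)$, and the features need not be known.

Let $\mathcal N$ be the largest supremum-norm covering number of the $\mathcal F_h$ at radius $\eta=\xi/(4\sqrt{N(\xi)})$. For a large universal constant $c$, take any $\iota\ge1$ with

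$$\iota\ge c\log\big(2\mathcal NACHW\iota/(\xi\delta)\big).$$

For finite classes $\iota$ is $O(\log|\mathcal F|)$ plus logarithms of the other parameters. Define

$$n_*=ACJ^2W^3H^3\iota^2/\xi^2.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and fix any state $s$ and layer $h$. Run $\mathrm{RIVS}(s,h,\xi)$ with the general probe. With probability at least $1-\delta$:*

1. *each $[l_a,u_a]$ contains $Q^*_h(s,a)$ and has length at most $13H\xi$;*
2. *the run uses $O(n_*)$ nominal transitions and $O(ACJWH^2\iota/\xi)$ probes.*

*Let $\pi$ be the policy that runs RIVS afresh at each state and plays $\arg\max_al_a$. Then $V^*_1(s_1)-V^\pi_1(s_1)\le H^2(13\xi+\delta)$.*

Taking $\xi=\varepsilon/(13H)$ gives the bound in the introduction. An approximation error $\xi$ costs only $O(H\xi)$ in the values, with no factor of $C$ or $W$.

**Theorem 2.** *Suppose also that $\mathcal R$ is $\kappa$-smooth, that $W$ is taken to be at least $128\kappa\iota H$, and that $3\cdot10^4\,\kappa\iota H^4\xi\le1$. Then Theorem 1 holds with the linear probe.*

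Both numerical conditions are vacuous in non-robust RL. Under exact realizability they can always be met at a cost polynomial in $\kappa,\iota,H$.

**Remark 1 (Computation).** Suppose $V^*_h=\theta_h^\top\psi$ for known features, with $\theta_h\in[-B,B]^d$ and $\|\psi\|_1\le1$. Then $\log\mathcal N\le d\log(2+B/\eta)$, and every optimization in Theorem 2 is a linear program in $d$ variables with polynomially many constraints.

For a finite class with values in $[0,H]$, each optimization is one weighted absolute-loss regression. Indeed, $|v-l|+|v-u|=u-l+2\,\mathrm{dist}(v,[l,u])$ enforces an interval when given a large enough weight, and the labels $0$ and $H$ produce linear terms.

## 3 Learning Robust Policies That Run without the Simulator

The policy in Theorem 1 calls the simulator at every state it meets. We now seek a fixed policy from a class $\Pi=\Pi_1\times\dots\times\Pi_H$ of deterministic policies.

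### 3.1 Problem Conceptualization

RIVS stops searching once it knows a value. It may therefore skip later states where the value is clear but the correct action is not. In non-robust RL, rollouts reveal every such state that matters. A robust adversary can steer toward states that nominal rollouts almost never reach. To find these, we run a second search on the values of the candidate policies.

### 3.2 Policy Certification

After a call to RIVS, call an action $a$ *admissible* if $u_a\ge\max_bl_b$.

**Algorithm 3: $\mathrm{Certify}(s,h,\tau)$.** All calls share a second table $\mathcal D'$, with widths $w'_h=36\xi H(H+1-h)$ and $\mathrm{Label}=\mathrm{Certify}$.

1. Compute $[l,u]=\mathrm{RIVS}(s,h,\tau)$, and record $s$ with its admissible actions.
2. Run $\mathrm{Backup}(\mathcal D';s,a,h,\tau)$ for every admissible $a$.
3. With $\ell=w_h+\tau/4$ and $\ell'=w'_{h+1}+12\xi+\tau/4$, return $[l-\ell-\ell',u]$.

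The *certified learner* runs $\mathrm{Certify}(s_1,1,\xi)$ and outputs any $\hat\pi\in\Pi$ that is admissible in every record.

The *rollout learner* is simpler and treats $h=1,\dots,H$ in order. For each $\tau\in\mathcal T$ it draws $\lceil J\iota\tau/\xi\rceil$ independent layer-$h$ states by running $\hat\pi_1,\dots,\hat\pi_{h-1}$ on $P^o$, and calls $\mathrm{RIVS}(\cdot,h,\tau)$ on each. It then picks any $\hat\pi_h\in\Pi_h$ that is admissible at all of them. For this learner $\Pi$ is finite, and $\max_h|\Pi_h|$ is included inside the logarithm defining $\iota$.

### 3.3 Suboptimality Guarantee and Lower Bounds

**Assumption 4 (Policy realizability).** $\Pi$ contains a policy that is greedy for $Q^*$.

**Assumption 5 (Values of candidate policies).** $V^\pi_h$ is representable for every $\pi\in\Pi$ and every $h$.

**Theorem 3.** *Let Assumptions 1–4 hold. Use the general probe, or the linear probe under the conditions of Theorem 2. In each case below, with probability at least $1-\delta$, the learner uses $O(n_*)$ transitions and*

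$$V^*_1(s_1)-V^{\hat\pi}_1(s_1)\le37H^2\xi.$$

*(i) The certified learner is used and Assumption 5 holds.*

*(ii) The rollout learner is used and $\mathcal R$ is the expectation or the fail-state TV criterion.*

In non-robust RL, part (ii) learns an $\varepsilon$-optimal policy from $\widetilde O(ACH^7\log^2(|\mathcal F||\Pi|)/\varepsilon^2)$ transitions. It assumes $V^*\in\mathcal F$ and $\pi^*\in\Pi$, with no action gap.

For the lower bounds, let $\vartheta$ be the adversary's cost of conditioning on an event of probability $1/2$. For a penalty, $\vartheta=\lambda(\varphi(0)+\varphi(2))/2$, which equals $\lambda$ for chi-square. For CVaR with $\alpha\le1/2$, it is $0$.

**Theorem 4.** *Let $L=\lfloor H/(16(1+\vartheta))\rfloor\ge2$ and $A=2$. Each task below needs at least $2^{L-4}$ samples in the worst case to succeed with probability $3/4$.*

*(a) Find an $H/4$-optimal first action when Assumption 3 is replaced by the condition that, at each layer, all nominal state occupancies are mixtures of two fixed distributions. This holds with a generative model and a realizable, Bellman complete class with $|\mathcal F_h|\le2^L+1$.*

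*(b) Output an $H/4$-optimal simulator-free Markov policy, using resets, under Assumptions 1–4 with $C=2$, $|\mathcal F_h|=1$ and $|\Pi_h|=2$.*

*(c) Output an $H/4$-optimal Markov policy from nominal episodes without resets, under Assumptions 1–5 with two states per layer.*

For the chi-square penalty with constant $\lambda$, and for CVaR with $\alpha=1/2$, these bounds are $2^{\Omega(H)}$. Theorems 1–3 are polynomial in $H$ for the same criteria wherever they apply.

## 4 Theoretical Discussions and Final Remarks

**Discussion of the Proof:** Inequality (2) shows that widths grow by $12\xi$ per layer. A counting argument shows that each layer stores $\widetilde O(CW\iota\tau/\xi)$ states of tolerance $\tau$, however many states the previous layer stores. The search tree therefore has polynomial width. A state of tolerance $\tau$ costs order $\tau^{-2}$ samples, and summing over tolerances gives order $\xi^{-2}$.

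**Discussion of the Guarantees:** When $W$ does not depend on $\xi$, the rate $\varepsilon^{-2}$ is optimal, since it is already needed to estimate a Bernoulli mean. We have not optimized the other exponents.

For the KL penalty, $W=e^{H/\lambda}$, and a factor of this form is necessary for a single backup. The constant $H$ has criterion value $H$. Moving probability $e^{-H/(2\lambda)}$ to zero lowers that value to at most $H/2$, and detecting the change takes $\Omega(e^{H/(2\lambda)})$ samples.

Our assumptions are not comparable with those of HyTQ, since we use resets and a different condition on the dynamics. Theorem 4(a) and (c) show why both changes are made for general φ. Offline rollouts of the uniform policy count as episodes in part (c), so they do not help, although they cover every policy on that nominal model.

**Open Questions:** We do not know whether linear objectives suffice for non-smooth criteria such as CVaR, where the general probe is nonconvex. We also do not resolve whether non-robust RL admits a per-layer algorithm under general coverability, which is the other part of the problem of Mhammedi et al. (2024).

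## 5 Conclusion

With resets and nominal pushforward coverability, robust planning needs only realizability of the optimal robust value. The divergence enters through the sensitivity of one backup, and this sensitivity does not compound over the horizon. A simulator-free robust policy can be learned at the same sample cost, with one more factor of $H$ in the error, when the values of the candidate policies are also representable. Without that assumption it can require exponentially many samples.

# Supplementary Materials

## A Related Works

**Robust RL:** He et al. (2025) give tabular online guarantees in terms of a worst-case-to-nominal visitation ratio, which can be exponential. Theorem 4(c) is a version of the hardness identified by them and by Lu et al. (2024). Gadot et al. (2024) resample next states to imitate the worst kernel, and Dam et al. (2026) study robust tree search. Assumption 5 parallels the best-response realizability of Jin et al. (2022) for Markov games.

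**Planning and Function Approximation:** Simulator-based planning at a given state goes back to Kearns et al. (2002). Wen and Van Roy (2013) propagate interval constraints in deterministic systems. Pushforward conditions originate with Xie and Jiang (2021). Linear realizability alone is computationally hard (Kane et al., 2022), whereas linear Bellman completeness with bounded coefficients is tractable (Fan, 2026).

**Techniques:** Amortila et al. (2024) use thresholded disagreement to prevent distribution shift from amplifying misspecification. Lemma 2 is a variant of the potential arguments of Xie et al. (2023) and Block et al. (2024). The tolerances follow the principle of multilevel Monte Carlo (Giles, 2008). Grill et al. (2019) linearize smooth Bellman operators for planning. The rollout learner is forward training (Ross and Bagnell, 2010).

## B Useful Technical Results

**Lemma 1 (Standard inequalities).**

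1. *(Dvoretzky–Kiefer–Wolfowitz.) With probability at least $1-2e^{-\iota}$, the empirical distribution function of $N$ i.i.d. samples is uniformly within $\sqrt{\iota/(2N)}$ of the true one.*
2. *(Chernoff.) A set of probability below $p/2$ contains at least $pN$ of $N$ i.i.d. samples with probability at most $e^{-Np/6}$.*
3. *(Hoeffding and Paley–Zygmund.) For fixed $v\in\mathbb R^N$ and uniform signs $\sigma$,*
$$\Pr\big(\langle\sigma,v\rangle>\|v\|\sqrt{2\iota/N}\big)\le e^{-\iota},\qquad\Pr\big(\langle\sigma,v\rangle\ge\|v\|/(2\sqrt N)\big)\ge3/32.$$
4. *(Ville.) A nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.*

## C Useful Foundational Results

**Proof of Proposition 1.** The expectation and fail-state TV cases are immediate. In the other cases, a density $q$ that is feasible for $X$ is feasible for $Y$, and its objective increases by at most $\mathbb E[q(Y-X)_+]$. So any bound on a minimizing $q$ is a valid $W$.

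- For CVaR, $q\le1/\alpha$.
- For the KL penalty, the minimizer is $e^{-X/\lambda}/\mathbb Ee^{-X/\lambda}\le e^{H/\lambda}$.
- For the chi-square penalty, choose $t\in[0,H]$ so that $q=(1+(t-X)/(2\lambda))_+$ has mean one. This $q$ minimizes $q(X-t)+\lambda(q-1)^2$ pointwise, so it is optimal. It is at most $1+H/(2\lambda)$.

For the last row we may assume $\mathbb E\varphi(q)\le\rho$. For penalties this is because $q=1$ has objective at most $H$. Since $\varphi(t)/t$ is nondecreasing on $[1,\infty)$,

$$\mathbb E[q(Y-X)_+]\le W\,\mathbb E(Y-X)_++H\,\mathbb E[q\mathbf 1\{q>W\}]\le W\,\mathbb E(Y-X)_++\frac{H\rho W}{\varphi(W)}.$$

The chi-square ball follows from $(W-1)^2/W\ge W-2$.

For smoothness, let $q,q'$ be the minimizers for $v,v'$. The upper bound in (3) holds because $q$ is feasible for $v'$. If φ is $m$-strongly convex on the range of the minimizers, then optimality of $q$ gives

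$$\widehat{\mathcal R}(v')\ge\widehat{\mathcal R}(v)+\tfrac{\lambda m}2\|q'-q\|^2+\langle q',v'-v\rangle\ge\widehat{\mathcal R}(v)+\langle q,v'-v\rangle-\frac{\|v'-v\|^2}{2\lambda m}.$$

Take $m=2$ for chi-square and $m=e^{-H/\lambda}$ for KL. ∎

**Lemma 2 (Counting).** *Let $\mathcal E$ be a finite family of sets, $\mu$ a distribution, and $\iota\ge1$. At step $j$, a process uses its history to choose a set $E_j\in\mathcal E$ containing none of $x_1,\dots,x_{j-1}$, and a distribution $\nu_j\le K\mu$ with $\nu_j(E_j)=1$. It then draws $x_j\sim\nu_j$. With probability at least $1-|\mathcal E|e^{-\iota}$, the process takes at most $6K\iota$ steps.*

*Proof.* For fixed $E$, the sequence $\mathbf 1\{x_1,\dots,x_j\notin E\}\exp(\sum_{i\le j}\nu_i(E))$ is a supermartingale, since $(1-t)e^t\le1$. By Ville's inequality and a union bound, with the stated probability,

$$\sum_{i<j}\nu_i(E_j)\le\iota\qquad\text{for every }j.$$

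Let $d_j=d\nu_j/d\mu\le K$ and $S_j=\sum_{i<j}d_i$. Where $S_j>2K\iota$, we have $d_j\le S_j/(2\iota)$. Hence

$$\nu_j(S_j>2K\iota)\le\frac1{2\iota}\int_{E_j}S_j\,d\mu\le\frac12.$$

On the other hand, $\sum_jd_j\mathbf 1\{S_j\le2K\iota\}\le2K\iota+K$ at every point. Integrating against $\mu$ shows that the number of steps is at most $2(2K\iota+K)\le6K\iota$. ∎

## D Robust Planning Results

### D.1 Analysis of One Backup

Fix an $\eta$-cover of each $\mathcal F_h$, and write $\tilde f$ for a cover element within $\eta$ of $f$. Note that $2\eta\le\xi/2$.

Consider a Backup call on either table at a layer $h<H$. Write $w$ for that table's width at layer $h+1$, and let $N=N(\tau)$ and $\nu=P^o_h(\cdot|s,a)$. We use four events.

- **(E1)** For every cover element, clipped to $[0,H]$, its distribution functions under the batch and under $\nu$ differ by at most $\sqrt{\iota/(2N)}$.
- **(E2)** For all cover elements $\tilde f,\tilde g$ and all $\tau'$: if $\{\tilde f-\tilde g>w+4.5\tau'\}$ contains at least a fraction $p(\tau,\tau')$ of the batch, its $\nu$-probability is at least $p(\tau,\tau')/2$.
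- **(E3)** In a linear probe, $\langle\sigma_k,\tilde f-\tilde g\rangle\le\|\tilde f-\tilde g\|\sqrt{2\iota/N}$ for all $k,\tilde f,\tilde g$. Moreover, some $k$ satisfies $\langle\sigma_k,f^\dagger-f_0\rangle\ge\|f^\dagger-f_0\|/(2\sqrt N)$. Here $f^\dagger$ maximizes $\|f-f_0\|$ over $\mathcal V$ and is fixed before the signs are drawn.
- **(E4)** If Step 7 samples from a set of probability at least $p(\tau,\tau')/2$, it needs at most $\lceil2\iota/p(\tau,\tau')\rceil$ draws.

We have $Np(\tau,\tau')\ge12\iota$. By Lemma 1 and the geometric tail bound, each occurrence of each event fails with conditional probability $O(J\iota\mathcal N^2e^{-\iota})$. Events (E1) and (E2) are uniform over the cover, so the batch may be reused across passes of the loop.

Call a layer-$h$ label of tolerance $\tau$ *sound* if it contains $V^*_h(x)$ and has length at most $\tau$ plus its table's width at layer $h$.

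**Lemma 3.** *Suppose (E1)–(E3) hold and all labels stored at layer $h+1$ are sound. If the linear probe is used, assume the conditions of Theorem 2. Then $\mathcal V$ is nonempty, and:*

*(a) An interval returned in Step 6 has length at most $w+12\xi+\tau/4$.*

*(b) It contains $r_h(s,a)+\mathcal R(V(s'))$ for every representable $V$ that lies in all intervals then stored at layer $h+1$.*

*(c) In Step 7, the law of the accepted state is at most $(80CJW\tau'/\xi)\,\mu_{h+1}$. It is supported on $\widetilde E=\{\tilde f-\tilde g>w+3.5\tau'\}$, and $\widetilde E$ contains no previously stored state of tolerance $\tau'$.*

*Proof.* If $V$ is as in (b), its approximant $f_V$ belongs to $\mathcal V$. This applies to $V^*_{h+1}$, so $\mathcal V$ is nonempty.

(a) Put $b=w+5\xi$. When Step 5 finds nothing, all $f,g\in\mathcal L$ satisfy

$$\frac1N\sum_i\big(f(y_i)-g(y_i)-b\big)_+\le\sum_{\tau'\in\mathcal T}5\tau'\,p(\tau,\tau')=\frac{\tau}{8W}.\tag{4}$$

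To see this, integrate the empirical tail of $f-g-w$ over the intervals $[5\tau',10\tau']$. They cover every relevant value above $5\xi$, because $f-g\le H$ on the batch.

For the general probe, (2) and (4) give $m^+-m^-\le b+\xi+\tau/8$. For the linear probe, $q$ has mean one and lies in $[0,W]^N$, so $\langle q,f^+-f^-\rangle\le b+\tau/8$. In both cases $m^+-m^-\le w+6\xi+3\tau/16$. Step 6 adds $6\xi+\tau/16$.

(b) We first show that

$$m^-\le\widehat{\mathcal R}(f)\le m^+\qquad\text{for all }f\in\mathcal V.\tag{5}$$

For the general probe this is the definition. For the linear probe, use $z^2\le b^2+2H(z-b)_+$ for $z\in[0,H]$, and apply (4) in both orders. This gives

$$\|f_k-f_0\|^2\le D^2:=b^2+\frac{H\tau}{2W}.$$

Take the index $k$ from (E3). Since $f_k$ maximizes $\langle\sigma_k,\cdot\rangle$ over $\mathcal V$,

$$\frac{\|f^\dagger-f_0\|}{2\sqrt N}\le\langle\sigma_k,f_k-f_0\rangle\le(D+2\eta)\sqrt{\frac{2\iota}N}+2\eta\le2D\sqrt{\frac\iota N}.$$

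The last step uses $D\ge5\xi$ and $2\eta\le\xi/(2\sqrt N)$. For either table, $b\le36\xi H^2$. The conditions of Theorem 2 now give, for every $f\in\mathcal V$,

$$\kappa\|f-f_0\|^2\le16\kappa\iota b^2+\frac{8\kappa\iota H\tau}{W}\le\xi+\frac\tau{16}.$$

Together with (3) and the definitions of $f^\pm$, this proves (5).

Next, two laws on $[0,H]$ whose distribution functions differ by at most $\Delta$ have a quantile coupling with $\mathbb E|X-Y|\le H\Delta$. By Assumption 1 and (E1), the true and empirical criteria of a clipped cover element differ by at most

$$\xi+WH\sqrt{\iota/(2N)}\le\xi+\tau/32.$$

Use (1) to pass from $V$ to $f_V$, and between $f_V$ and its clipped cover element. We obtain

$$\big|\mathcal R(V(s'))-\widehat{\mathcal R}(f_V)\big|\le2\xi+2\eta+\tau/32\le3\xi+\tau/32.$$

With (5), this proves (b).

(c) Let $E=\{f-g>w+4\tau'\}$. Since $2\eta\le\tau'/2$,

$$\{f-g>w+5\tau'\}\subseteq\{\tilde f-\tilde g>w+4.5\tau'\}\subseteq E\subseteq\widetilde E.$$

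By (E2), $\nu(E)\ge p(\tau,\tau')/2\ge\xi/(80JW\tau')$. The accepted state has law $\nu(\cdot\mid E)$, so Assumption 3 gives the density bound.

At a stored state of tolerance $\tau'$, both $f$ and $g$ lie in an interval of length at most $w+\tau'+2\xi\le w+3\tau'$. Hence $\tilde f-\tilde g\le w+3.5\tau'$ there. ∎

For $h=H$, Backup is exact, so its interval has length zero and contains the true value.

### D.2 Proof of Theorems 1 and 2

Set $M(\tau)=480\,CJW\iota\tau/\xi$. For the analysis, stop the run as soon as one of (E1)–(E4) fails, or some layer accepts more than $M(\tau)$ states of tolerance $\tau$.

*Soundness.* Until the run stops, every label is sound. We argue by induction on the order in which calls return. By Lemma 3(a) and (b), each $[l_a,u_a]$ contains $Q^*_h(s,a)$ and has length at most

$$w_{h+1}+12\xi+\tau/4=w_h+\tau/4.\tag{6}$$

Therefore $[\max_al_a,\max_au_a]$ contains $V^*_h(s)$ and obeys the same length bound. For $\tau=\xi$, this bound is at most $13H\xi$.

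*The run is unlikely to be stopped.* Fix a layer and a tolerance $\tau$. The recursion only moves to later layers, so each accepted state is stored before the next one at that layer is chosen. By Lemma 3(c), these states satisfy the hypotheses of Lemma 2 with $K=80CJW\tau/\xi$ and $|\mathcal E|\le\mathcal N^2$. Their number exceeds $M(\tau)$ with probability at most $\mathcal N^2e^{-\iota}$.

Every probe either ends a Backup call or leads to Step 7. The stopped run therefore makes at most

$$O\Big(AH\sum_\tau M(\tau)\Big)=O(ACJWH^2\iota/\xi)$$

probes and Backup calls. Take a union bound over their events and over the $HJ$ applications of Lemma 2. By the choice of $\iota$, the run is stopped with probability at most $\delta$.

*Samples.* We have $\sum_\tau1/\tau\le2/\xi$ and $\sum_\tau\tau^2\le2H^2$. The batches use

$$O\Big(AH\sum_\tau M(\tau)N(\tau)\Big)=O(n_*)$$

transitions. By (E4), Step 7 uses $O\big(H\sum_\tau M(\tau)\,JW\iota\tau/\xi\big)=O(n_*)$ transitions.

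*The planning policy.* Let $\pi$ play an arbitrary action if a run is infeasible or exceeds its budget. Fresh runs make $\pi$ a randomized Markov policy. At every state its action is $13H\xi$-optimal for $Q^*$ with probability at least $1-\delta$. By (1),

$$\|V^*_h-V^\pi_h\|_\infty\le13H\xi+\delta H+\|V^*_{h+1}-V^\pi_{h+1}\|_\infty.$$

Summing over $h$ completes the proof. ∎

## E Policy Learning Results

### E.1 Proof of Theorem 3

Consider a call to RIVS that returns $[l,u]$ and satisfies (6), and write $\ell=w_h+\tau/4$. Every action that is greedy for $Q^*$ is admissible. By Assumption 4, both learners can therefore choose a policy. Every admissible action $a$ satisfies

$$Q^*_h(s,a)\ge u_a-\ell\ge l-\ell\ge V^*_h(s)-2\ell.\tag{7}$$

**(i)** A label returned by Certify contains $[l,u]$, and hence $V^*_h(s)$. Its length is at most

$$2\ell+\ell'=2w_h+12\xi+w'_{h+1}+3\tau/4\le w'_h+\tau.$$

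So these labels are sound, and the stopping argument of Appendix D.2 applies to both tables. The additional RIVS calls made by Certify number at most $M(\tau)+1$ per layer and tolerance. They do not affect Lemma 2, and they change the sample count and the union bound only by constant factors.

We show by backward induction on $h$ that $V^{\hat\pi}_h(s)$ lies in the interval returned by every call $\mathrm{Certify}(s,h,\tau)$. The action $a=\hat\pi_h(s)$ is admissible, so Step 2 of Certify ran a backup for it.

If $h<H$, both $V^*_{h+1}$ and $V^{\hat\pi}_{h+1}$ are representable and lie in all intervals of $\mathcal D'_{h+1}$. Lemma 3(b) holds simultaneously for all such functions, so it applies although $\hat\pi$ is chosen later. The backup interval thus contains both $Q^*_h(s,a)$ and $Q^{\hat\pi}_h(s,a)$, and has length at most $\ell'$. If $h=H$, the two values are equal. In either case (7) gives

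$$l-\ell-\ell'\le Q^{\hat\pi}_h(s,a)=V^{\hat\pi}_h(s)\le V^*_h(s)\le u.$$

This completes the induction. At the root, both $V^*_1(s_1)$ and $V^{\hat\pi}_1(s_1)$ lie in an interval of length at most $w'_1+\xi\le37H^2\xi$.

**(ii)** The learner makes at most $M(\tau)$ additional RIVS calls per layer and tolerance, and its rollouts use $O(J\iota H^3/\xi)$ transitions. Appendix D.2 therefore applies again.

Let $\Delta_h(s,a)=V^*_h(s)-Q^*_h(s,a)$. Condition on $\hat\pi_1,\dots,\hat\pi_{h-1}$, and let $s_h$ follow their nominal distribution. Suppose a rule $\pi_h\in\Pi_h$ satisfies, for some $\tau$,

$$\Pr\big(\Delta_h(s_h,\pi_h(s_h))>2w_h+\tau\big)>\frac{\xi}{J\tau}.$$

With probability at least $1-e^{-\iota}$, one of the states drawn for tolerance $\tau$ falls in this event. By (7), the rule is inadmissible there. A union bound shows that no chosen $\hat\pi_h$ has this property. Integrating the tail over the intervals $[\tau,2\tau]$ gives

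$$\mathbb E\,\Delta_h(s_h,\hat\pi_h(s_h))\le2w_h+\xi+\sum_\tau\tau\cdot\frac\xi{J\tau}\le26H\xi.$$

For both criteria in (ii), $Y\ge X$ implies $\mathcal R(Y)-\mathcal R(X)\le\mathbb E(Y-X)$. Unrolling the Bellman recursion gives

$$V^*_1(s_1)-V^{\hat\pi}_1(s_1)\le\sum_h\mathbb E\,\Delta_h(s_h,\hat\pi_h(s_h))\le26H^2\xi.\qquad∎$$

### E.2 Proof of Theorem 4

In all instances, rewards vanish before layer $L+2$. From then on, an absorbing *good* state pays $1$ per step and an absorbing *bad* state pays $0$. The good state has value $G=H-L-1\ge7H/8$. We use three facts:

- $\mathcal R$ leaves constants unchanged.
- $\mathcal R(X)\le\vartheta+\mathbb E[X\mid E]$ whenever $\Pr(E)=1/2$.
- $\vartheta L\le H/16$.

**(a)** At $s_1$, the action *skip* leads to an absorbing state that pays $1/2$ per step from layer $L+2$ on. Its value is $G/2$. The action *enter* starts a uniform walk down a binary tree, in which actions have no effect. The $2^L$ leaves lie at layer $L+1$. In the null instance, all leaves lead to the good state. In instance $j$, leaf $j$ leads to the bad state instead.

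Each nominal state occupancy is a mixture of those of *skip* and *enter*. Let $\mathcal F_h$ consist of the optimal values of all $2^L+1$ instances. The instances differ only in their transitions from layer $L+1$, and $\mathcal F_{L+2}$ is a singleton. So the class is realizable and Bellman complete in every instance.

*Enter* has value $G$ in the null instance and at most $\vartheta L$ in instance $j$. The wrong action thus loses at least $G/2-\vartheta L\ge3H/8$.

A run on instance $j$ coincides with the null run until leaf $j$ is queried. For uniform $j$ and a learner making $T$ queries, this happens with probability at most $T2^{-L}$. Success on all instances requires $3/4-T2^{-L}\le1/4$, so $T\ge2^{L-1}$.

**(b)** Each of the layers $2,\dots,L$ has $n$ *live* and $n$ *dead* states, and $s_1$ is live. Before layer $L$, a live state moves to a uniform state of the next layer, and a dead state moves to a uniform dead state. From layer $L$, live states move to a state $z$ and dead states move to a state $z_0$. The state $z_0$ leads to the good state. At $z$, a hidden action $b$ leads to the good state and the other action leads to the bad state. Actions have no effect elsewhere.

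Here $C\le2$, and $V^*=G$ on all states up to layer $L+1$, so $\mathcal F_h$ can be a singleton. Let $\Pi_h$ consist of the two constant rules.

A policy that plays the wrong action at $z$ with probability at least $1/2$ has value at most $G/2+\vartheta L$, because the adversary can condition on staying live. Such a policy loses at least $3H/8$.

Choose $b$ uniformly, and name the $2n$ states of each layer by a uniformly random permutation. In $T$ queries, some state of layers $2,\dots,L$ is drawn twice with probability at most $T^2/n$. Until such a repetition occurs or $z$ appears, the run can be coupled with an ideal run. In the ideal run, each draw in these layers receives a uniform unused name, and every query at layer $L$ returns $z_0$.

In the ideal run, the tree of queries is independent of the coins that decide which nodes are live. Each of its at most $T$ nodes at layer $L$ is live with probability $2^{-(L-1)}$. Hence

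$$\Pr(\text{the learner sees }z)\le T2^{-(L-1)}+T^2/n.$$

For $T\le2^{L-4}$ and large $n$, this is at most $1/4$. If $z$ is never seen, the output is independent of $b$. The learner therefore fails with probability at least $3/8$ on average, and so on some fixed instance.

**(c)** Use the instances of (b) with $n=1$ and no renaming. The values of a policy in $\Pi$ depend only on whether its action at $z$ is correct, so Assumption 5 holds with $|\mathcal F_h|\le2$. Each episode reaches $z$ with probability $2^{-(L-1)}$, whatever actions are played. With $T\le2^{L-4}$ episodes, the learner sees $z$ with probability at most $1/8$, and the last step of (b) applies. ∎
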